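# A short stability and convergence proof for two implicit schemes from the nonlinear tempered fractional diffusion equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearized and nonlinear implicit schemes of Zhao, Zhu, Gu, Zhao and Jian for the tempered fractional diffusion equation of order $\alpha\in(1,2)$ are revisited. As in their work, $d_+\ge d_-\ge0$, the source term has Lipschitz constant $L$, and $\tau L<1$ for the nonlinear scheme. Firstly, maximum-norm stability, first-order convergence under their truncation bound, and the nonsingularity of their banded preconditioner are each derived in a few lines from one discrete maximum principle. Secondly, the truncation error is estimated by viewing the Grünwald formula as a Riemann sum. This makes the analysis self-contained. It also gives first-order convergence for every solution that is $C^3$ on the closed domain, although their truncation bound can fail for such solutions.

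*Keywords:* Nonlinear tempered fractional diffusion equation; Discrete maximum principle; Shifted Grünwald formula; All-at-once system; Banded preconditioner

*MSC:* 65M06, 65M12, 65F08

## 1. Introduction

This note concerns finite difference schemes for the problem

$$
\begin{cases}
u_t=\mathcal Lu+f(u,x,t), & a<x<b,\ 0<t\le T,\\
u(a,t)=u(b,t)=0, & 0\le t\le T,\\
u(x,0)=u_0(x), & a\le x\le b,
\end{cases}\tag{1.1}
$$

where $|f(r_1,x,t)-f(r_2,x,t)|\le L|r_1-r_2|$ for all real $r_1,r_2$, and

$$
\mathcal Lv=d_+(x)\big({}_aD_x^{\alpha,\lambda}v-\alpha\lambda^{\alpha-1}v'-\lambda^\alpha v\big)+d_-(x)\big({}_xD_b^{\alpha,\lambda}v+\alpha\lambda^{\alpha-1}v'-\lambda^\alpha v\big).
$$

Here $1<\alpha<2$, $\lambda\ge0$, and the coefficients $d_+\ge d_-\ge0$ may be discontinuous. The left tempered derivative is

$$
{}_aD_x^{\alpha,\lambda}v(x)=\frac{e^{-\lambda x}}{\Gamma(2-\alpha)}\frac{d^2}{dx^2}\int_a^x(x-y)^{1-\alpha}e^{\lambda y}v(y)\,dy,
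$$

and ${}_xD_b^{\alpha,\lambda}$ is its mirror image under $x\mapsto a+b-x$.

Zhao et al. [1] proposed two implicit Euler schemes for (1.1). Their main result is that both are stable and first-order convergent in the maximum norm, with the step restriction $\tau L<1$ for the nonlinear one [1, Theorems 3.1–3.2, Corollaries 1–2]. They also stated that a banded preconditioner for the all-at-once system is nonsingular [1, Theorem 4.1]. Their stability proof is a long chain of triangle inequalities in the manner of Zhuang et al. [2]. The analysis further uses a coefficient lemma from [3], two discrete Gronwall lemmas, Gershgorin's theorem and a quoted truncation bound.

For related schemes, the usual shorter route is to verify strict diagonal dominance, as in Wang et al. [4] or, for the tempered fractional Laplacian, in [5]. The inverse can then be bounded by Varah's theorem [6]. Equivalently, one recognizes the spatial matrix as a rate matrix [7]. The truncation bound for the tempered Grünwald formula was proved by Baeumer and Meerschaert [8] and Li and Deng [9] with the Fourier transform. On an interval, that argument needs the zero extension of $u$ to be sufficiently smooth. Gracia and Stynes [10] and Sousa [11, 12] studied, for $\lambda=0$, the loss of consistency at the boundary and the difference between the orders of consistency and convergence.

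In this note, all five statements of [1] are deduced from the single inequality (3.2). It follows by evaluating the scheme at a signed maximum, using only that the weights sum to zero and are positive off the centre. No moduli of matrix entries, eigenvalues or Gronwall lemmas are needed. With the truncation bound taken as given, as in [1], the whole proof consists of Lemma 3.1 and a few lines for each statement.

The quoted bound is then dispensed with as well. The inequality (3.2) contains a weight which grows near the boundary, and an elementary Riemann sum shows that the truncation error grows no faster. Thus neither the Fourier transform nor a smooth zero extension is required.

The underlying tools are classical. They are the discrete maximum principle, the observation that rows near the boundary tolerate larger truncation errors (Bramble and Hubbard [13]), and the Gamma function inequality of Wendel [14] and Gautschi [15]. The contribution here is their combination into a short and complete proof.

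Section 2 recalls the schemes. Section 3 proves stability and convergence, and Section 4 treats the preconditioner. An example is given in Section 5, and Section 6 concludes.

## 2. The two schemes and the all-at-once system

### 2.1. The two schemes

Let $h=(b-a)/N$ with $N\ge2$, and let $\tau=T/M$, $x_i=a+ih$ and $t_j=j\tau$. Put $\tilde g_k=(-1)^k\binom\alpha k$ and

$$
g_1=\tilde g_1-e^{h\lambda}(1-e^{-h\lambda})^\alpha,\qquad g_k=\tilde g_k\,e^{-(k-1)h\lambda}\quad(k\ne1).
$$

For $\boldsymbol v\in\mathbb R^{N-1}$ we always set $v_0=v_N=0$, and $\|\cdot\|$ denotes the maximum norm. The Toeplitz matrices $G$, $G^T$ and $B$ act by

$$
(G\boldsymbol v)_i=\sum_{k=0}^{i}g_kv_{i-k+1},\qquad (G^T\boldsymbol v)_i=\sum_{k=0}^{N-i}g_kv_{i+k-1},\qquad (B\boldsymbol v)_i=v_i-v_{i-1}.
$$

With $d_{\pm,i}=d_\pm(x_i)$, $D_\pm=\operatorname{diag}(d_{\pm,i})$, $w_1=\tau h^{-\alpha}$ and $w_2=\alpha\lambda^{\alpha-1}\tau/h$, define

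$$
A=I-w_1(D_+G+D_-G^T)+w_2(D_+-D_-)B.\tag{2.1}
$$

Write $\boldsymbol f^j(\boldsymbol v)=[f(v_i,x_i,t_j)]_{i=1}^{N-1}$. The nonlinear implicit Euler scheme (NL-IES) of [1] is

$$
A\boldsymbol u^j=\boldsymbol u^{j-1}+\tau\boldsymbol f^j(\boldsymbol u^j),\tag{2.2}
$$

and the linearized one (L-IES) is

$$
A\boldsymbol u^j=\boldsymbol u^{j-1}+\tau\boldsymbol f^{j-1}(\boldsymbol u^{j-1}).\tag{2.3}
$$

In both, $1\le j\le M$ and $u_i^0=u_0(x_i)$.

### 2.2. The all-at-once system

Stacking the $M$ equations (2.2) gives a system whose linear part is $\operatorname{blktridiag}(-I,A,\boldsymbol 0)$. For $\ell\ge1$, let $G_\ell$ be $G$ with every $g_k$, $k>\ell$, replaced by zero. Let $A_\ell$ be (2.1) with $G_\ell$ in place of $G$, so that $A=A_{N-1}$. The preconditioner of [1] is

$$
P_\ell=\operatorname{blktridiag}(-I,A_\ell,\boldsymbol 0).
$$

## 3. Stability and convergence of (2.2) and (2.3)

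Since $1<\alpha<2$, we have $g_k>0$ for $k\ne1$. The binomial series $\sum_k\tilde g_kz^k=(1-z)^\alpha$ at $z=e^{-h\lambda}\in(0,1]$ gives $\sum_kg_k=0$. For $n\ge1$ and $1\le i\le N-1$, put

$$
\theta_n=\sum_{k>n}g_k>0,\qquad \sigma_i=h^{-\alpha}\big(d_{+,i}\theta_i+d_{-,i}\theta_{N-i}\big)\ge0.\tag{3.1}
$$

**Lemma 3.1.** *Let $d_+\ge d_-\ge0$ and $\ell\ge1$. For every $\boldsymbol v\in\mathbb R^{N-1}$ there is an index $i$ such that*

$$
(1+\tau\sigma_i)\|\boldsymbol v\|\le|(A_\ell\boldsymbol v)_i|.\tag{3.2}
$$

*In particular, $\|\boldsymbol v\|\le\|A_\ell\boldsymbol v\|$. Both inequalities hold for $A=A_{N-1}$.*

**Proof.** Replacing $\boldsymbol v$ by $-\boldsymbol v$ if necessary, choose $i$ with $v_i=\|\boldsymbol v\|$. In $(G_\ell\boldsymbol v)_i$, the weight $g_1$ multiplies $v_i$ itself and all other weights are positive. So, with $n=\min(i,\ell)$,

$$
(G_\ell\boldsymbol v)_i\le v_i\sum_{k=0}^ng_k=-\theta_nv_i\le-\theta_iv_i.
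$$

Likewise $(G_\ell^T\boldsymbol v)_i\le-\theta_{N-i}v_i$, and clearly $(B\boldsymbol v)_i\ge0$. Hence $(A_\ell\boldsymbol v)_i\ge(1+\tau\sigma_i)v_i$. $\square$

### 3.1. The stability of (2.2) and (2.3)

By Lemma 3.1, $A$ is invertible and $\|A^{-1}\|\le1$. Thus (2.3) is uniquely solvable. So is (2.2) when $\tau L<1$, because $\boldsymbol v\mapsto A^{-1}(\boldsymbol u^{j-1}+\tau\boldsymbol f^j(\boldsymbol v))$ is then a contraction.

Let $E^j$ be the difference of two solutions of the same scheme with arbitrary initial vectors.

**Theorem 3.1.** *If $d_+\ge d_-\ge0$, then for all $\tau$ and $h$ the L-IES (2.3) satisfies*

$$
\|E^j\|\le e^{TL}\|E^0\|,\qquad 1\le j\le M.
$$

**Proof.** We have $\|E^j\|\le\|AE^j\|\le(1+\tau L)\|E^{j-1}\|$ and $(1+\tau L)^j\le e^{TL}$. $\square$

For the nonlinear scheme, let $C_1$ be the supremum of $(1-TL/m)^{-m}$ over the integers $m>TL$. It depends only on $TL$, and it is finite because the sequence converges.

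**Corollary 1.** *If $d_+\ge d_-\ge0$ and $\tau L<1$, then the NL-IES (2.2) satisfies $\|E^j\|\le C_1\|E^0\|$ for $1\le j\le M$.*

**Proof.** We have $\|E^j\|\le\|AE^j\|\le\|E^{j-1}\|+\tau L\|E^j\|$ and $(1-\tau L)^{-j}\le C_1$. $\square$

### 3.2. The convergence of (2.2) and (2.3)

Let $u$ solve (1.1). Put $\hat{\boldsymbol u}^j=[u(x_i,t_j)]_{i=1}^{N-1}$ and $\boldsymbol\xi^j=\hat{\boldsymbol u}^j-\boldsymbol u^j$, so that $\boldsymbol\xi^0=\boldsymbol 0$. With $j'=j$ for the NL-IES and $j'=j-1$ for the L-IES, the truncation error is

$$
\boldsymbol R^j=A\hat{\boldsymbol u}^j-\hat{\boldsymbol u}^{j-1}-\tau\boldsymbol f^{j'}(\hat{\boldsymbol u}^{j'}).
$$

We call $u$ *sufficiently smooth* if at least one of the following holds:

* **(S1)** $|R_i^j|\le C_2(\tau^2+\tau h)$ for all $i,j$, with $C_2$ independent of the mesh.
* **(S2)** $u\in C^3([a,b]\times[0,T])$, and the differential equation also holds at $t=0$. (The latter is automatic if $f$ is continuous in $t$.)

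Condition (S1) is the form in which smoothness is used in [1]. Under either condition there is a mesh-independent $C_2$ such that

$$
|R_i^j|\le\tau(1+\sigma_i)\varepsilon,\qquad\varepsilon=C_2(\tau+h).\tag{3.3}
$$

This is immediate for (S1), and it is proved for (S2) in Section 3.3.

Subtract the scheme from the definition of $\boldsymbol R^j$ and apply Lemma 3.1 to $\boldsymbol\xi^j$. For some $i$ depending on $j$, this gives

$$
(1+\tau\sigma_i)\|\boldsymbol\xi^j\|\le\|\boldsymbol\xi^{j-1}\|+\tau L\|\boldsymbol\xi^{j'}\|+\tau\sigma_i\varepsilon+\tau\varepsilon.\tag{3.4}
$$

**Theorem 3.2.** *If $d_+\ge d_-\ge0$ and $u$ satisfies (S1) or (S2), then for all $\tau$ and $h$ the error of the L-IES (2.3) satisfies*

$$
\|\boldsymbol\xi^j\|\le(1+T)e^{TL}C_2(\tau+h),\qquad1\le j\le M.
$$

**Proof.** Let $\rho=1+\tau L$ and $K_j=\rho^j(1+t_j)\varepsilon$. Then $K_j\ge\varepsilon$ and $\|\boldsymbol\xi^0\|\le K_0$. If $\|\boldsymbol\xi^{j-1}\|\le K_{j-1}$, then (3.4) yields

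$$
\|\boldsymbol\xi^j\|\le\frac{(1+\tau L+\tau\sigma_i)K_{j-1}+\tau\varepsilon}{1+\tau\sigma_i}\le\rho(K_{j-1}+\tau\varepsilon)\le K_j.
$$

The claim follows by induction, since $\rho^j\le e^{TL}$. $\square$

**Corollary 2.** *If $d_+\ge d_-\ge0$, $\tau L<1$ and $u$ satisfies (S1) or (S2), then the error of the NL-IES (2.2) satisfies*

$$
\|\boldsymbol\xi^j\|\le(1+T)C_1C_2(\tau+h),\qquad1\le j\le M.
$$

**Proof.** Use the same induction with $\rho=(1-\tau L)^{-1}$, for which $\rho^j\le C_1$. Now (3.4) yields

$$
\|\boldsymbol\xi^j\|\le\frac{(1+\tau\sigma_i)K_{j-1}+\tau\varepsilon}{1-\tau L+\tau\sigma_i}\le\rho(K_{j-1}+\tau\varepsilon)\le K_j.\qquad\square
$$

### 3.3. The truncation error under (S2)

This subsection replaces the estimate that [1] quotes from the literature. Write $X\lesssim Y$ if $X\le cY$ with $c$ depending only on $\alpha$, $\lambda$ and $b-a$. Let $\mathcal L_h=(I-A)/\tau$.

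**Lemma 3.2.** *Let $d_\pm\ge0$. Let $v\in C^3[a,b]$ vanish at $a$ and $b$, and put $v_i=v(x_i)$. Then, for $1\le i\le N-1$,*

$$
|\mathcal Lv(x_i)|\lesssim\sigma_i\|v\|_{C^2},\qquad|(\mathcal L_h\boldsymbol v)_i-\mathcal Lv(x_i)|\lesssim h\sigma_i\|v\|_{C^3}.
$$

**Proof.** *Step 1: reduction.* By Euler's limit formula, $k^{1+\alpha}\tilde g_k\to1/\Gamma(-\alpha)>0$. Hence $g_k\gtrsim k^{-1-\alpha}$ for $2\le k\le2N$. Summing over $n<k\le2n$ gives $\theta_n\gtrsim n^{-\alpha}$ for $1\le n\le N$, and so

$$
\sigma_i\gtrsim d_{+,i}(x_i-a)^{-\alpha}+d_{-,i}(b-x_i)^{-\alpha}.
$$

In particular, $\sigma_i\gtrsim d_{+,i}+d_{-,i}$. The local terms of $\mathcal L$ and $\mathcal L_h$ therefore satisfy the claimed bounds, because

$$
\Big|\frac{v_i-v_{i-1}}h-v'(x_i)\Big|\lesssim h\|v\|_{C^2},\qquad\big|h^{-\alpha}e^{h\lambda}(1-e^{-h\lambda})^\alpha-\lambda^\alpha\big|\lesssim h.
$$

By reflection, only the left nonlocal term remains to be considered. Take $a=0$, fix $x=ih$, and put $\phi(y)=e^{\lambda(y-x)}v(y)$ and $\phi_m=\phi(mh)$. This term and its discrete version are

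$$
Q={}_0D_x^{\alpha,\lambda}v(x),\qquad Q_h=h^{-\alpha}\sum_{k=0}^i\tilde g_k\phi_{i-k+1}.
$$

It suffices to prove $|Q|\lesssim x^{-\alpha}\|\phi\|_{C^2}$ and $|Q_h-Q|\lesssim hx^{-\alpha}\|\phi\|_{C^3}$.

*Step 2: two parallel formulas.* Let $\beta=2-\alpha\in(0,1)$ and $\kappa(s)=s^{\beta-1}/\Gamma(\beta)$. Since $\phi(0)=0$, differentiating $\int_0^y\kappa(s)\phi(y-s)\,ds$ twice at $y=x$ gives

$$
Q=\kappa(x)\phi'(0)+\int_0^x\kappa(s)\phi''(x-s)\,ds.\tag{3.5}
$$

As $x\le b$, the bound for $Q$ follows.

Let $p_k=\Gamma(k+\beta)/(\Gamma(\beta)\,k!)$ be the Taylor coefficients of $(1-z)^{-\beta}$, and let $\delta^2\phi_m=(\phi_{m+1}-2\phi_m+\phi_{m-1})/h^2$. The factorization $(1-z)^\alpha=(1-z)^{-\beta}(1-z)^2$ and $\phi_0=0$ give

$$
Q_h=h^{\beta-1}p_i\,\frac{\phi_1}h+\sum_{k=0}^{i-1}h^\beta p_k\,\delta^2\phi_{i-k}.\tag{3.6}
$$

*Step 3: (3.6) is a Riemann sum for (3.5).* Define the nodes

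$$
s_0=0,\qquad s_k=h\Big(\frac{\Gamma(k+\beta)}{\Gamma(k)}\Big)^{1/\beta}\quad(k\ge1).
$$

For $k\ge1$, $\log(s_k/h)$ is the slope of the chord of the convex function $\log\Gamma$ over $[k,k+\beta]$. Comparing it with the chords over $[k,k+1]$ and, if $k\ge2$, over $[k-1,k]$, we get

$$
(k-1)h\le s_k\le kh.\tag{3.7}
$$

Hence $q=(s_i/x)^\beta$ satisfies $1-h/x\le q\le1$. The identity $\Gamma(z+1)=z\Gamma(z)$ gives

$$
h^\beta p_k=\frac{s_{k+1}^\beta-s_k^\beta}{\Gamma(1+\beta)}=\int_{s_k}^{s_{k+1}}\kappa(s)\,ds,\qquad h^{\beta-1}p_i=q\,\kappa(x).
$$

Consequently,

$$
Q_h-Q=\sum_{k=0}^{i-1}\int_{s_k}^{s_{k+1}}\kappa(s)\big[\delta^2\phi_{i-k}-\phi''(x-s)\big]ds-\int_{s_i}^x\kappa(s)\phi''(x-s)\,ds+\kappa(x)\Big[q\frac{\phi_1}h-\phi'(0)\Big].
$$

We may assume $\|\phi\|_{C^3}\le1$, and bound the three terms in turn.

* The quotient $\delta^2\phi_{i-k}$ is a value of $\phi''$ within distance $h$ of $x-kh$, and $|s-kh|\le h$ by (3.7). So the first term is $\lesssim hx^\beta$ in modulus.
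* The second is at most $(1-q)x^\beta/\Gamma(1+\beta)\lesssim hx^{\beta-1}$ in modulus.
* The third is at most $\kappa(x)(h+h/x)\lesssim hx^{\beta-2}$ in modulus.

Since $x\le b$ and $\beta-2=-\alpha$, each is $\lesssim hx^{-\alpha}$. $\square$

**Proof of (3.3) under (S2).** Substituting $f=u_t-\mathcal Lu$ at time $t_{j'}$ gives, with all functions evaluated at $x_i$,

$$
R_i^j=\big[u(t_j)-u(t_{j-1})-\tau u_t(t_{j'})\big]+\tau\big[\mathcal Lu(t_j)-(\mathcal L_h\hat{\boldsymbol u}^j)_i\big]+\tau\mathcal L\big[u(t_{j'})-u(t_j)\big].
$$

Apply Taylor's formula to the first term and Lemma 3.2 to the other two. Since $\|u(\cdot,t_{j'})-u(\cdot,t_j)\|_{C^2}\le\tau\|u\|_{C^3}$, we obtain

$$
|R_i^j|\lesssim(\tau^2+\tau h\sigma_i+\tau^2\sigma_i)\|u\|_{C^3}.
$$

This is (3.3), with $C_2\lesssim\|u\|_{C^3}$. $\square$

## 4. The banded preconditioner

The proof of nonsingularity in [1] applies Gershgorin's theorem to $(A_\ell+A_\ell^T)/2$. The formula used there for this matrix treats $D_\pm$ as commuting with $G_\ell$, which fails in general for variable coefficients. Lemma 3.1 makes the symmetric part unnecessary.

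**Theorem 4.1.** *If $d_+\ge d_-\ge0$ and $\ell\ge1$, then $P_\ell$ is nonsingular.*

**Proof.** The matrix $P_\ell$ is block triangular, and its diagonal block $A_\ell$ is injective by Lemma 3.1. $\square$

## 5. An example

Condition (S2) does not imply (S1), even for polynomials. Take $[a,b]=[0,1]$, $\alpha=3/2$, $\lambda=0$, $d_+=1$ and $d_-=0$. Then $u=x^2(1-x)$ is a stationary solution of (1.1) with $f=(8x^{3/2}-4x^{1/2})/\sqrt\pi$. For both schemes,

$$
\frac{R_1^j}\tau=\mathcal Lu(h)-h^{-3/2}\Big(u(2h)-\frac32u(h)\Big)=\Big(\frac4{\sqrt\pi}-\frac52\Big)h^{1/2}+\mathcal O(h^{3/2}).
$$

Thus (S1) fails as $\tau=h\to0$, and the argument of [1] does not apply. Theorem 3.2 and Corollary 2 still give an error of order $\tau+h$.

## 6. Concluding remarks

The stability, convergence and nonsingularity results of [1] all follow from the inequality (3.2), and its weight $\sigma_i$ absorbs the loss of consistency near the boundary.

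The ordering $d_+\ge d_-$ entered only through Lemma 3.1, and even there $d_\pm\ge0$ suffices. Indeed, keeping the term $k=0$ in that proof gives $(G_\ell^T\boldsymbol v)_i\le-\theta_{N-i}v_i-g_0(B\boldsymbol v)_i$. Hence

$$
(A_\ell\boldsymbol v)_i\ge(1+\tau\sigma_i)v_i+\big[w_2d_{+,i}+(w_1g_0-w_2)d_{-,i}\big](B\boldsymbol v)_i.
$$

The bracket is nonnegative because, with $y=h\lambda$,

$$
w_2/w_1=\alpha y^{\alpha-1}\le(ey)^{\alpha-1}\le e^{(\alpha-1)y}\le e^y=g_0.
$$

As in [1], the existence and smoothness of $u$ are assumed. Some smoothness is needed: for solutions behaving like $(x-a)^{\alpha-1}$, the order of the Grünwald scheme is reported to drop to $\alpha-1$ [7].

## References

[1] Y.-L. Zhao, P.-Y. Zhu, X.-M. Gu, X.-L. Zhao, H.-Y. Jian, A preconditioning technique for all-at-once system from the nonlinear tempered fractional diffusion equation, arXiv:1901.00635 (2019).

[2] P. Zhuang, F. Liu, V. Anh, I. Turner, Numerical methods for the variable-order fractional advection-diffusion equation with a nonlinear source term, SIAM J. Numer. Anal. 47 (2009) 1760–1781.

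[3] F. Sabzikar, M. M. Meerschaert, J. Chen, Tempered fractional calculus, J. Comput. Phys. 293 (2015) 14–28.

[4] H. Wang, K. Wang, T. Sircar, A direct $O(N\log^2N)$ finite difference method for fractional diffusion equations, J. Comput. Phys. 229 (2010) 8095–8104.

[5] M. Wang, L. Ding, D. Wang, A weighted integral-regularized finite difference scheme for the tempered fractional Laplacian, arXiv:2607.13317 (2026).

[6] J. M. Varah, A lower bound for the smallest singular value of a matrix, Linear Algebra Appl. 11 (1975) 3–5.

[7] B. Baeumer, M. Kovács, M. Parry, A higher order resolvent-positive finite difference approximation for fractional derivatives on bounded domains, arXiv:2112.08529 (2021).

[8] B. Baeumer, M. M. Meerschaert, Tempered stable Lévy motion and transient super-diffusion, J. Comput. Appl. Math. 233 (2010) 2438–2448.

[9] C. Li, W. Deng, High order schemes for the tempered fractional diffusion equations, Adv. Comput. Math. 42 (2016) 543–572.

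[10] J. L. Gracia, M. Stynes, Formal consistency versus actual convergence rates of difference schemes for fractional-derivative boundary value problems, Fract. Calc. Appl. Anal. 18 (2015), doi:10.1515/fca-2015-0027.

[11] E. Sousa, Consistency analysis of the Grünwald–Letnikov approximation in a bounded domain, IMA J. Numer. Anal. 42 (2022), doi:10.1093/imanum/drab051.

[12] E. Sousa, The convergence rate for difference approximations to fractional boundary value problems, J. Comput. Appl. Math. 415 (2022).

[13] J. H. Bramble, B. E. Hubbard, On the formulation of finite difference analogues of the Dirichlet problem for Poisson's equation, Numer. Math. 4 (1962) 313–327.

[14] J. G. Wendel, Note on the gamma function, Amer. Math. Monthly 55 (1948) 563–564.

[15] W. Gautschi, Some elementary inequalities relating to the gamma and incomplete gamma function, J. Math. and Phys. 38 (1959) 77–81.
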